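# A COMPUTATIONAL THRESHOLD FOR RARE-EVENT SIMULATION OF CONVEX QUADRATIC LOSSES, WITH APPLICATIONS TO VALUE-AT-RISK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask when the tail probability $p$ of a convex quadratic function of $m$ i.i.d. risk factors can be estimated to small relative error with work polynomial in $m$ and $\ln(1/p)$. Let the factors be non-normal with all moments finite. Let $\Lambda$ be the hazard function of their heavier tail, and let $k\ge3$ be the order of their first non-zero cumulant beyond the variance. If $\Lambda(x)=O(x^{(k-2)/(k-1)})$, and the two tails are regular and comparable, we give an importance sampling scheme that uses polynomially many real-number operations. If $\Lambda$ grows at least as fast as a higher power, even crude approximation of $p$ is NP-hard. For two-sided Weibull factors the critical shape parameter is $2/3$ in the symmetric case and $1/2$ when the skewness is non-zero.

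## 1 INTRODUCTION

We study the simulation of large losses in a portfolio that depends on many risk factors. The usual starting point is a quadratic, or delta-gamma, approximation of the loss. Glasserman, Heidelberger and Shahabuddin (2000, 2002) found efficient changes of measure for it under normal and multivariate $t$ factors. Huang and Shahabuddin (2003) treated multivariate Laplace factors. Building on the hazard rate twisting of Juneja and Shahabuddin (2002), they also proposed a general program: decide how the output should be twisted, and then construct a change of measure on the inputs that does this.

Two features of that work leave the reach of the program unclear. First, all three models are elliptical, so a rotation diagonalizes the quadratic. Independent non-normal factors cannot be rotated in this way. Second, efficiency is measured with the number $m$ of factors fixed. Even for sums, the second moment bound for hazard rate twisting contains a factor of order $(\ln(1/p))^{2m}$.

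Later work gave sharper methods for sums, maxima of sums and random walks (Asmussen and Kroese 2006; Juneja, Karandikar and Shahabuddin 2007; Blanchet and Glynn 2008). Deo and Murthy (2021) obtained logarithmic efficiency in fixed dimension for a large class of losses, including quadratic ones. Negative results such as that of Bassamboo, Juneja and Zeevi (2007) exclude particular families of changes of measure. For general quadratic forms in heavy-tailed variables there are concentration bounds with unspecified constants in the exponent (see Sambale 2020). For $\pm1$ inputs, De, Diakonikolas and Servedio (2013) approximate the probability to additive error. Relative error is known to be hard for such inputs, because it is hard to decide whether the event is empty. That argument does not apply to convex losses with unbounded factors.

This paper locates the boundary of efficient simulation for convex quadratic losses when both the dimension and the rarity are counted. The boundary is a critical growth rate of the hazard function. It lies strictly inside the heavy-tailed class, and the *heavier* tails are the tractable ones.

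The reason is roughly as follows. Consider an event of probability $e^{-s}$, and let $\Lambda(b)=s$. No factor needs to be exponentially twisted by much more than $s/b$, since a single large jump would then be a cheaper way to cause the event. The squares of the twists add up to order $s$. The first non-normal term in the log moment generating function therefore has order at most $s(s/b)^{k-2}$. This is bounded exactly when $\Lambda(x)=O(x^{(k-2)/(k-1)})$. In that case a normal calculation, together with one hazard rate twisted factor, gives a good change of measure. For higher powers the non-normal term can encode the clique number of a graph.

Several ingredients come from elsewhere. The exponents $(k-2)/(k-1)$ are those of Linnik's zones of normal convergence for sums (Ibragimov and Linnik 1971). We linearize the quadratic by the Hubbard–Stratonovich transformation (Hubbard 1959), as Bauerschmidt and Bodineau (2019) and Koehler, Lee and Risteski (2022) do for spin systems. Those systems have a computational threshold in the spectrum of the interaction matrix (Galanis, Kalavasis and Kandiros 2024), whereas ours is in the input distribution. Our reduction starts from a cubic form of Nesterov (2003). It uses limited independence to obtain short sums of powers, in the spirit of Jiang, He, Li and Zhang (2014).

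## 2 A GENERAL PROBLEM

Let $X=(X_1,\dots,X_m)$ have i.i.d. components. Their distribution is fixed and non-normal, with mean 0, variance 1 and all moments finite. Let $\kappa_i$ be its cumulants. The normal distribution is determined by its moments, so we may define
$$k=\min\{i\ge3:\kappa_i\ne0\},\qquad \alpha^*=\frac{k-2}{k-1}.$$
For $x\ge0$, the hazard functions of the two tails are $\Lambda_\pm(x)=-\ln P(\pm X_1>x)$. Put $\Lambda=\min(\Lambda_+,\Lambda_-)$.

We call the distribution *regular* if it has no atoms, both $\Lambda_\pm$ are finite, and there are $x_0>0$, $\gamma\in(0,1)$ and $c_1\ge1$ such that on $[x_0,\infty)$
$$\Lambda_\pm(x)/x^\gamma\ \text{ are non-increasing},\qquad \Lambda_\pm(x)\le c_1\Lambda(x). \tag{1}$$
Two-sided heavy-tailed Weibull distributions and the symmetrized lognormal are examples.

We wish to estimate
$$p=P(Q(X)>y),\qquad Q(x)=a^\top x+x^\top Ax,$$
where $A$ is positive semidefinite. A *polynomial scheme* takes $a,A,y$, an accuracy $\varepsilon\in(0,1)$ and a rarity level $r\ge1$. Using an expected number of operations polynomial in $m$, $r$ and $1/\varepsilon$, it returns $\hat p$ with
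$$P\big(|\hat p-p|\le\varepsilon(p+e^{-r})\big)\ge3/4 .$$
This gives relative error $2\varepsilon$ whenever $p\ge e^{-r}$.

As is customary in simulation, we count operations on real numbers and ignore rounding. We allow matrix diagonalization and the usual one-dimensional operations: generating normal variables and copies of $X_1$, evaluating $\Lambda_\pm$, their inverses and truncated moment generating functions, and solving a monotone scalar equation.

**Theorem 2.1** *If the distribution is regular and $\Lambda(x)=O(x^{\alpha^*})$, then there is a polynomial scheme.*

**Theorem 2.2** *Suppose that $\Lambda(x)\ge x^\beta$ for some $\beta>\alpha^*$ and all large $x$. Then there is $c>0$ such that approximating $p$ within a factor $\exp(m^c)$ is NP-hard. This holds even when $a=0$, the positive semidefinite matrix $A$ and the threshold $y$ are rational, and $p\ge e^{-m}$.*

Theorem 2.2 needs no regularity and refers to the ordinary Turing model. Unless NP = RP, it excludes every randomized polynomial-time method, whether or not it uses importance sampling.

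## 3 PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For an event $\mathcal E$, $E(W;\mathcal E)$ means $E(W\,I(\mathcal E))$.

### 3.1 Exponential Twisting of Truncated Factors

For a truncation level $T\ge2$, let
$$\psi(t)=\ln E(e^{tX_1};|X_1|\le T).$$
The *truncated twist by $t$* is the distribution with density $e^{tx-\psi(t)}I(|x|\le T)$ relative to that of $X_1$.

**Lemma 3.1** *Let $\varphi\ge0$ satisfy $Ee^{\varphi(X_1)}<\infty$, and suppose that $t_*|x|\le\varphi(x)/2$ for $|x|\le T$. Then, for each $i\ge0$,*
$$\sup_{|t|\le t_*}|\psi^{(i)}(t)|=O(1),\qquad \psi^{(i)}(0)=\kappa_i+O\big(P(|X_1|>T)^{1/2}\big),$$
*where $\kappa_0=0$. The constants do not depend on $T$ or $t_*$.*

*Proof.* On $[-t_*,t_*]$ the $i$th derivative of $e^\psi$ is bounded by $(EX_1^{2i}\,Ee^{\varphi(X_1)})^{1/2}$. Also $e^\psi\ge E(e^{-\varphi(X_1)/2};|X_1|\le2)>0$. This gives the first claim. By Cauchy–Schwarz, truncation changes each moment by $O(P(|X_1|>T)^{1/2})$, which gives the second. ■

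### 3.2 Some Standard Inequalities

Let $\xi$ be a standard normal vector. Let $F$ be continuously differentiable, with $F$ and $\nabla F$ of polynomial growth. We use the following facts.

- **Poincaré inequality** (Brascamp and Lieb 1976). $\operatorname{Var}F(\xi)\le E|\nabla F(\xi)|^2$. The same holds when $\xi$ is conditioned on a convex set of positive probability.
- **Maurey–Pisier inequality** (Pisier 1986). $Ee^{F(\xi)-EF(\xi)}\le E\exp(\pi^2|\nabla F(\xi)|^2/8)$.
- **Gaussian concentration.** A 1-Lipschitz function of $\xi$ exceeds its mean by $u>0$ with probability at most $e^{-u^2/2}$.
- **Efron–Stein inequality.** Let $X$ have independent components, and obtain $X^{(j)}$ by resampling the $j$th. Then $\operatorname{Var}I(X\in S)\le\sum_jP(X\notin S,\ X^{(j)}\in S)$.

For the last two see Boucheron, Lugosi and Massart (2013).

## 4 AN EFFICIENT METHOD FOR THE HEAVIER TAILS

Assume the hypotheses of Theorem 2.1. Let $N=\max(m,r,1/\varepsilon,N_0)$, where $N_0$ is a sufficiently large constant. Define $T$, $t_*$ and the event $\mathcal T$ by
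$$\Lambda(T)=\frac{8\ln N}{1-\gamma},\qquad t_*=\frac{\Lambda(T)}{4T},\qquad \mathcal T=\{\|X\|_\infty\le T\}.$$
For large $N_0$ we have $t_*\le1$ and, since all moments are finite, $\max(2,x_0)\le T\le N/2$. By (1), Lemma 3.1 applies with $\varphi(x)=\Lambda(\max(|x|,x_0))/2$. Its error term is $O(N^{-4})$.

### 4.1 Hazard Rate Twisting of One Factor

The main step is to estimate the part of $p$ in which no factor is large, with an error that is small relative to the whole of $p$.

**Proposition 4.1** *For every convex quadratic $Q$ in at most $N$ factors and every $y$, one can generate, in $N^{O(1)}$ expected operations, a random variable $Y\ge0$ with*
$$|EY-P(Q(X)>y,\mathcal T)|\le N^{-3}p,\qquad EY^2\le N^{O(1)}p^2 .$$

We first deduce Theorem 2.1 from this. Let $H(x)$ equal $\Lambda_+(x)$ for $x\ge0$ and $\Lambda_-(-x)$ for $x<0$. The hazard function transformation $H(X_1)$ has a density bounded by $2e^{-v}$, $v>0$.

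Let $q_0=\min_\pm P(\pm X_1>0)$. A convex function $f$ on the line that exceeds $y$ at $u$ also exceeds it on one of the two half-lines ending at $u$. Hence
$$f(u)>y\quad\Longrightarrow\quad P(f(X_1)>y)\ge q_0e^{-H(u)}. \tag{2}$$
When $u=0$ the lower bound can be replaced by $q_0$.

**Lemma 4.2** *The probability that $Q(X)>y$ and at least two of the $|X_j|$ exceed $T$ is $O(N^{-6})\,p$.*

*Proof.* (of Lemma 4.2) Condition on $X_3,\dots,X_m$, and let $q$ be the conditional probability that $Q>y$. Suppose that $Q>y$ at a point $(x_1,x_2)$ with $|x_1|,|x_2|>T$. Put
$$v_i=H(x_i),\qquad \ell=\big(v_1^{1/\gamma}+v_2^{1/\gamma}\big)^\gamma,$$
and choose $b_\pm$ with $\Lambda_\pm(b_\pm)=\ell$. By (1), $|x_i|/b_{\operatorname{sgn}x_i}\le(v_i/\ell)^{1/\gamma}$, and these two bounds add up to 1. So $(x_1,x_2)$ lies in the convex hull of $(b_+,0)$, $(-b_-,0)$, $(0,b_+)$ and $(0,-b_-)$.

It follows that $Q>y$ at one of these four points. Applying (2) in each coordinate gives $q\ge q_0^2e^{-\ell}$. Therefore
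$$\max(v_1,v_2)+\gamma\min(v_1,v_2)\ge\ell\ge\ln(q_0^2/q),\qquad \min(v_1,v_2)\ge\Lambda(T).$$
The conditional probability of all such points is at most
$$2\int_{\Lambda(T)}^\infty 2e^{-v}\cdot\frac{2q}{q_0^2}e^{\gamma v}\,dv=O(N^{-8})\,q .$$
Take expectations and sum over pairs of factors. ■

*Proof.* (of Theorem 2.1) Let $Y_0$ be the estimator of Proposition 4.1. For each $j$, draw a value $u$ from the hazard rate twisted distribution, whose density relative to that of $X_1$ is proportional to $e^{(1-1/N)H(u)}$. Its likelihood ratio satisfies $l_1(u)\le2Ne^{-(1-1/N)H(u)}$.

Fixing $x_j=u$ leaves a convex quadratic in the other factors. Apply Proposition 4.1 to it, multiply the result by $l_1(u)I(|u|>T)$, and call the product $Y_j$.

Let $p_j(u)=P(Q(X)>y\mid X_j=u)$, so that $Ep_j(X_j)=p$. Then $EY_j$ is within $N^{-3}p$ of the probability that $Q(X)>y$ and $X_j$ is the only factor outside $[-T,T]$. By Lemma 4.2, the bias of $\sum_{j=0}^mY_j$ is $O(N^{-2})p\le\varepsilon p/2$.

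Put $\bar p=p+e^{-N}$. By (2), $p_j(u)\le pe^{H(u)}/q_0$. Hence
$$l_1(u)p_j(u)\le l_1(u)p_j(u)^{1-1/N}=O(Np^{1-1/N})=O(N\bar p).$$
Thus $EY_j^2\le N^{O(1)}E\big(l_1(X_j)p_j(X_j)^2\big)\le N^{O(1)}\bar p^2$. By Chebyshev's inequality, the mean of $N^{O(1)}$ independent copies of $\sum_jY_j$ has the required accuracy. ■

### 4.2 Twisting the Output

We turn to Proposition 4.1. Suppose that $Q\not\equiv0$ and $D=y-\operatorname{tr}A>0$. With the convention $D/0=\infty$, define $\sigma^2=|a|^2+\|A\|_F^2$ and
$$b=\min_j\min\Big(\frac D{|a_j|},\sqrt{\frac D{A_{jj}}}\Big),\qquad s=\min\Big(\Lambda(b),\frac{D^2}{\sigma^2},\frac D{\|A\|}\Big),\qquad \tau=\frac sb. \tag{3}$$
Here $b$ measures the size of a single jump that would cause the event, and $\tau$ will be the size of the twists.

We use large constants $C_1,\dots,C_5$ that depend only on the distribution. They are chosen in that order, and $N_0$ is chosen last. Until Section 4.5, implied constants never depend on $C_5$, and we assume
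$$C_5\ln N\le s\le N^2. \tag{4}$$
Rescale so that $D=1$, and let $Z=Q(X)-\operatorname{tr}A$. The event of interest is $\{Z>1\}$.

By (4) we have $b>T$, and (1) gives
$$\tau\le\Lambda(b)/b\le4t_*\big(\Lambda(b)/\Lambda(T)\big)^{1-1/\gamma}.$$
So, for large $C_5$, every quantity of size $O(\tau)$ below is at most $t_*$.

The growth hypothesis gives $\tau^{k-2}=s^{k-2}/b^{k-2}=O(1/s)$. Lemma 3.1 and Taylor's formula then yield
$$\psi''(u)=1+O(\tau^{k-2}+N^{-4})=1+O(1/s)\qquad\text{for }u=O(\tau). \tag{5}$$
This is the only place where the exact value of $\alpha^*$ is needed.

For $\theta\ge0$ put
$$B=2\theta A,\qquad h=\theta a,\qquad w_j=\kappa_3B_{jj}/2,\qquad g=h+w .$$
Call $\theta$ *admissible* if $\theta\le C_1s$ and $\|B\|<1$. Define the norm
$$\|z\|_*=\max\big(|z|/\sqrt s,\ \|z\|_\infty/\tau\big).$$
For admissible $\theta$, (3) gives
$$\|h\|_*\le C_1,\qquad |w|+\|B\|_F=O(\sqrt s),\qquad (B^2)_{jj}\le B_{jj}\le2C_1\tau^2/s. \tag{6}$$
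Let $c_0=3\sqrt{C_1}$. Any centered normal vector $\eta$ with covariance at most $B$ satisfies
$$P(\|\eta\|_\infty>c_0\tau)\le2Ne^{-9s/4}\le e^{-s}. \tag{7}$$

We adjoin a random vector $t$ to the model. Under the original measure $P$, set
$$t=h+BX+\eta,\qquad \eta\sim N(0,B)\text{ independent of }X.$$
Under the new measure $\tilde P$, first draw
$$t\sim N\big((I-B)^{-1}g-w,\ B(I-B)^{-1}\big), \tag{8}$$
and then draw the $X_j$ independently from the truncated twists by $t_j$.

On $\mathcal T$, the likelihood ratio of $(t,X)$ is
$$l=\exp\big(K(\theta)-\theta Z+R(t)\big), \tag{9}$$
where, with $R_0=\frac{\kappa_4}8\sum_jB_{jj}^2$,
$$R(t)=\sum_j\big(\psi(t_j)-\tfrac12t_j^2-w_jt_j\big)-R_0,$$
$$K(\theta)=-\tfrac12\ln\det(I-B)+\tfrac12g^\top(I-B)^{-1}g-\tfrac12|w|^2-\tfrac12\operatorname{tr}B+R_0 .$$

To check (9), write $t=h+B^{1/2}U$ and let $\phi$ be the standard normal density. Under $P$, take $U$ to have conditional density $\phi(u-B^{1/2}X)$. Under $\tilde P$, take it to have density $\phi(u)e^{|t|^2/2+w^\top t}/J$. Completing the square gives (8), and shows that $\ln J$ is the sum of the first three terms of $K$. The ratio of the joint densities is
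$$J\exp\Big(-\theta Q(X)+\sum_j\psi(t_j)-\tfrac12|t|^2-w^\top t\Big),$$
which is (9).

Since $\operatorname{Var}Q(X)=\sum_j\operatorname{Var}(a_jX_1+A_{jj}X_1^2)+2\sum_{i\ne j}A_{ij}^2$, expanding $K$ gives
$$K(\theta)=\frac{\theta^2}2\operatorname{Var}Q(X)+\sum_{i\ge3}\frac{\operatorname{tr}B^i}{2i}+\frac12\sum_{i\ge1}g^\top B^ig .$$
This power series in $\theta$ has non-negative coefficients, so $K$ is convex. It tends to infinity as $\|B\|\to1$. The variables $1,X_1,X_1^2$ are linearly independent, so $\operatorname{Var}Q(X)$ lies between two constant multiples of $\sigma^2$. Hence there are $c_2,c_3>0$, depending only on the distribution, such that
$$K(\theta)\ge c_2\theta^2\sigma^2,\qquad\text{and}\qquad K(\theta)\le c_3\theta^2\sigma^2\ \text{ if }\|B\|\le\tfrac12. \tag{10}$$

### 4.3 Bounds on the Likelihood Ratio

In the next two lemmas $\theta$ is any admissible value.

**Lemma 4.3** *For a suitable $C_2$, $P(\mathcal T,\ \|h+BX\|_*>C_2)\le e^{-(C_1+2)s}$.*

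*Proof.* By (5) and Lemma 3.1,
$$E(e^{v^\top X};\mathcal T)\le2e^{|v|^2}\qquad\text{if }\|v\|_\infty=O(\tau). \tag{11}$$
Take $v$ to be $\pm s/\tau$ times a row of $B$ or of $B^2$. Both matrices are positive semidefinite, so (6) gives $\|v\|_\infty\le2C_1\tau$ and $|v|^2\le2C_1s$. Let $c=3C_1+4$. By Markov's inequality and a union bound,
$$\|BX\|_\infty\le c\tau\quad\text{and}\quad\|B^2X\|_\infty\le c\tau \tag{12}$$
hold on $\mathcal T$, apart from an event of probability at most $8Ne^{-(C_1+4)s}$.

Let $\xi$ be standard normal. If $\|B^2x\|_\infty\le c\tau$, then shifting the mean of $\xi$ by $Bx/2$ and using (7) gives
$$E\big(e^{\xi^\top Bx/2};\ \|B\xi\|_\infty\le(c+c_0)\tau\big)\ge\tfrac12e^{|Bx|^2/8}.$$
Integrate over $x$ and apply (11) with $v=B\xi/2$. This yields
$$E\big(e^{|BX|^2/8};\ \mathcal T\text{ and (12) hold}\big)\le4Ee^{|B\xi|^2/4}\le4e^{\|B\|_F^2/2}=e^{O(s)} .$$
Markov's inequality and $\|h\|_*\le C_1$ finish the proof. ■

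**Lemma 4.4** *Fix a constant $c$, and let $\eta\sim N(0,B)$. Uniformly over $\|z\|_*\le c$,*
$$E\big(e^{\pm R(z+\eta)};\ \|\eta\|_\infty\le c_0\tau\big)=O(1).$$

*Proof.* Let $\rho(u)=\psi(u)-u^2/2$ for $|u|\le(c+c_0)\tau$. Extend $\rho$ to a $C^2$ function by keeping $\rho''$ constant beyond each endpoint. By (5), $\delta=\sup|\rho''|=O(1/s)$. Write $\eta=B^{1/2}\xi$ and set
$$F(\xi)=\sum_j\big(\rho(z_j+\eta_j)-w_j(z_j+\eta_j)\big)-R_0 .$$
On the event in the lemma, $F(\xi)=R(z+\eta)$. It therefore suffices to bound $Ee^{\pm F}$.

Expand $\rho$ and $\rho'$ at 0 using Lemma 3.1. The odd moments of $\eta_j$ vanish. By (7) and Cauchy–Schwarz, the region $|\eta_j|>c_0\tau$ contributes $O(e^{-s/2})=O(N^{-4})$. Thus
$$E\rho(\eta_j)=\tfrac{\kappa_4}8B_{jj}^2+O(B_{jj}^3+N^{-4}),$$
$$e_j:=E\rho'(\eta_j)-w_j=O(B_{jj}^2+N^{-4}).$$
By (4) and (6), $\sum_jB_{jj}^3=O(1)$ and $|e|=O(s^{-1/2})$. Expanding in $z$ now gives
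$$EF=O(1+|e||z|+\delta|z|^2)=O(1),\qquad |E\nabla F|\le|e|+\delta|z|=O(s^{-1/2}).$$

The Hessian of $F$ is $B^{1/2}\Delta B^{1/2}$, where $\Delta$ is diagonal with entries bounded by $\delta$. Its squared Frobenius norm is
$$\sum_{i,j}\Delta_{ii}\Delta_{jj}B_{ij}^2\le\delta^2\|B\|_F^2=O(1/s).$$
The Poincaré inequality, applied to each component of $\nabla F$, gives $E|\nabla F|^2=O(1/s)$. Moreover $|\nabla F|$ is $O(s^{-1/2})$-Lipschitz. Since $s$ is large, Gaussian concentration gives $E\exp(\pi^2|\nabla F|^2/8)=O(1)$. Now apply the Maurey–Pisier inequality to $\pm F$. ■

### 4.4 A Matching Lower Bound

The last two lemmas will bound the second moment by a multiple of $e^{K(\theta)-\theta}p$. We must therefore show that $e^{K(\theta)-\theta}$ can be brought within a polynomial factor of $p$. Agreement of the logarithms to leading order would not be enough.

**Lemma 4.5** *There is an admissible $\theta$ with $e^{K(\theta)-\theta}\le N^{O(1)}p$. In particular, $p\ge N^{-O(1)}e^{-C_1s}$.*

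*Proof.* The second claim follows from the first, since $K\ge0$. Let $\varepsilon_0=\min\big(1/(40c_1),\,1/(20c_1c_3)\big)$. Choose $C_1\ge10c_1$ so that $2C_1\varepsilon_0\ge1$ and $c_2C_1\varepsilon_0\ge2$.

**Case 1: $\sigma^2\le\varepsilon_0/s$ and $\|A\|\le\varepsilon_0/s$.** Then $s=\Lambda(b)$, and one jump provides the lower bound. Let $j$ attain the minimum defining $b$, and write
$$Z=Z_0+Z_1X_j+A_{jj}X_j^2,$$
with $(Z_0,Z_1)$ independent of $X_j$. Here $EZ_0\ge-1/b^2$ and $\operatorname{Var}Z_0=O(1/s)$. Also $EZ_1=a_j$ and $\operatorname{Var}Z_1\le4\|A\|A_{jj}\le4/(sb^2)$.

With probability at least $1/2$ we therefore have $Z_0\ge-1$ and $|Z_1-a_j|\le1/(2b)$. Either $|a_j|=1/b$ or $A_{jj}=1/b^2$. So $Z>1$ if in addition $|X_j|>4b$ and $Z_1X_j\ge0$. By (1),
$$p\ge\tfrac12e^{-4c_1s}\ge e^{-5c_1s}.$$
At $\theta=10c_1s$ we have $\|B\|\le1/2$, and (10) gives $K(\theta)\le\theta/2$. Hence $e^{K(\theta)-\theta}\le p$.

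**Case 2: $\sigma^2>\varepsilon_0/s$ or $\|A\|>\varepsilon_0/s$.** We find a twist that reaches the threshold, and then show that it often overshoots only slightly.

Represent (8) as $t=z+\eta$, where
$$z=(I-B)^{-1}g-w+B(I-B)^{-1/2}\zeta,\qquad\eta=B^{1/2}\xi,$$
and $\zeta,\xi$ are independent standard normal vectors. Then
$$z=h+B(z+w)+B(I-B)^{1/2}\zeta. \tag{13}$$
Let $V(\theta)=\tilde E|z+w|^2$. Let $\bar\theta$ be the first $\theta$ at which $K(\theta)=\theta+s$ or $V(\theta)=C_3s$. By (10) and the choice of $C_1$, either $K$ diverges by $\theta=C_1s$, or $K(C_1s)\ge2C_1s$. So $\bar\theta$ exists and is admissible.

*Step 1: typical events for $\theta\le\bar\theta$.* By Markov's inequality, $|z+w|=O(\sqrt s)$ with probability at least $0.995$. In that case $\|B(z+w)\|_\infty=O(\tau)$ by (6). Apply (7) to the last term of (13). For a suitable $C_4$, the event $\mathcal A=\{\|z\|_*\le C_4\}$ then has $\tilde P(\mathcal A)\ge0.99$.

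Let $\mathcal R=\{R(t)\ge-8\ln N\}$. Lemma 4.4 and (7) give
$$\tilde P(\mathcal A\setminus\mathcal R)=O(N^{-8}). \tag{14}$$
By (9), every event $\mathcal E$ determined by $(t,X)$ satisfies
$$\tilde P(\mathcal E,\mathcal R,Z\le1)\le N^8e^{\theta-K(\theta)}P(\mathcal E,\mathcal T). \tag{15}$$
The right side is $O(N^{-8})$ whenever $P(\mathcal E,\mathcal T)\le2e^{-(C_1+2)s}$.

*Step 2: some $\theta\le\bar\theta$ has $\tilde P(Z>1)=1/4$.* This probability is continuous in $\theta$. At $\theta=0$ it is $O(1/s)$ by Chebyshev's inequality. It suffices to show that it is at least $1/4$ at $\bar\theta$.

If $K(\bar\theta)=\bar\theta+s$, then (14) and (15) give $\tilde P(Z\le1)\le0.02$.

Suppose instead that $V(\bar\theta)=C_3s$. Under $P$ we have $|Bt|\le|h+BX|+|B\eta|$ and $E|B\eta|\le\|B\|_F$. Lemma 4.3 and Gaussian concentration give a constant $C'$, not depending on $C_3$, with
$$P(|Bt|>C'\sqrt s,\ \mathcal T)\le2e^{-(C_1+2)s}.$$
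By (14) and (15), $\tilde P(|Bt|>C'\sqrt s,\ Z\le1)\le0.02$.

On the other hand, (6) and (13) imply
$$(\tilde E|Bt|^2)^{1/2}\ge(\tilde E|Bz|^2)^{1/2}\ge\sqrt{C_3s}-O(\sqrt s),$$
with an implied constant not depending on $C_3$. Choose $C_3$ so that the right side is at least $C'\sqrt{20s}$. Every normal vector $G$, centered or not, has $E|G|^4\le3(E|G|^2)^2$. The Paley–Zygmund inequality therefore gives
$$\tilde P(|Bt|>C'\sqrt s)\ge(19/20)^2/3>0.3 .$$
Hence $\tilde P(Z>1)\ge0.28$ at $\bar\theta$.

*Step 3: the overshoot.* Fix the $\theta$ found in Step 2, and let $f(t)=\tilde P(Z>1\mid t)$. The gradient of $f$ is the conditional covariance of $I(Z>1)$ with $X$. Given $t$, the $X_j$ are independent and bounded by $T$, so $|\nabla f|^2\le T^2f(1-f)$.

The event $\mathcal A$ is convex in $(\zeta,\xi)$, and the covariance matrix in (8) has norm at most $1+V(\theta)$. The variance decomposition and the Poincaré inequality give
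$$\tfrac18\le\widetilde{\operatorname{Var}}\big(I(Z>1)\mid\mathcal A\big)\le\big(1+(1+C_3s)T^2\big)\,\tilde E\big(f(1-f)\mid\mathcal A\big).$$
Thus $\tilde E(f(1-f);\mathcal A)\ge N^{-5}$.

Let $Z^{(j)}$ be the value of $Z$ after $X_j$ is resampled given $t$. By the Efron–Stein inequality, some $j$ has
$$\tilde P(\mathcal A,\ Z\le1<Z^{(j)})\ge N^{-6}.$$
By (14), (15) and Lemma 4.3, the probability remains at least $N^{-7}$ if we also require $\mathcal R$ and $\|h+BX\|_*\le C_2$. On the resulting event,
$$\theta(Z^{(j)}-Z)\le2T|(h+BX)_j|+2T^2B_{jj}=O(T\tau+T^2\tau^2/s)=O(\ln N),$$
because $T\tau\le Tt_*=O(\ln N)$ and $s\ge\ln N$.

The pairs $(t,Z^{(j)})$ and $(t,Z)$ have the same distribution. So (9) gives
$$p\ge\tilde E(l;Z>1)\ge N^{-7}\exp\big(K(\theta)-\theta-O(\ln N)\big).\qquad■$$

### 4.5 The Importance Sampling Algorithm

The estimator of Proposition 4.1 is as follows.

Preprocessing:

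- If $Q\equiv0$, or $D\le0$, or $s<C_5\ln N$, use standard simulation with $Y=I(Q(X)>y,\mathcal T)$.
- If $s>N^2$, use $Y=0$.
- Otherwise rescale to $D=1$, and minimize the convex function $K(\theta)-\theta$ over admissible $\theta$.

Generating a sample in the last case:

1. Generate $t$ from (8). If $\|t\|_\infty>t_*$, return 0.
2. Generate each $X_j$ from the truncated twist by $t_j$.
3. With $l$ given by (9), return
$$Y=l\cdot I\big(Z>1,\ \|h+BX\|_*\le C_2,\ \|t-h-BX\|_\infty\le c_0\tau\big).$$

*Proof.* (of Proposition 4.1) First suppose that (4) holds. The early return in step 1 does not change $Y$, since $(C_2+c_0)\tau\le t_*$. Step 2 can be done by acceptance-rejection from the original distribution, with acceptance probability at least $\frac12e^{-2t_*T}=N^{-O(1)}$.

By Lemma 4.3 and (7),
$$0\le P(Z>1,\mathcal T)-\tilde EY\le e^{-(C_1+2)s}+e^{-s}p .$$
By Lemma 4.5 this is at most $(N^{O(1)}e^{-2s}+e^{-s})p$. The exponent of $N$ does not depend on $C_5$, so the bound is at most $N^{-3}p$ for large $C_5$.

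Next, $\tilde EY^2$ is the $P$-expectation of $l$ over the intersection of $\mathcal T$ with the event in step 3. Condition on $X$ and apply Lemma 4.4 with $z=h+BX$. By the choice of $\theta$ and Lemma 4.5,
$$\tilde EY^2=O\big(e^{K(\theta)-\theta}p\big)\le N^{O(1)}p^2 .$$

Now suppose that $s>N^2$. Then $b>N^2\ge2mT$. On $\mathcal T$ we have $Q(X)\le D\big(mT/b+(mT/b)^2\big)<y$, so $Y=0$ is exact.

If $Q\equiv0$, then $p\in\{0,1\}$ and standard simulation suffices. Finally, suppose that $D\le0$ or $s<C_5\ln N$. The quantity $s$ increases continuously from 0 to $\infty$ with $D>0$, so some larger threshold has $s=C_5\ln N$. Lemma 4.5 at that threshold gives $p\ge N^{-O(1)}$. Standard simulation then has $EY^2\le p\le N^{O(1)}p^2$. ■

## 5 HARDNESS FOR THE LIGHTER TAILS

We now prove Theorem 2.2. After decreasing $\beta$, we may assume that $\alpha^*<\beta<1$ and $Ee^{|X_1|^\beta}<\infty$.

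### 5.1 Encoding a Graph in the Factor Loadings

Let $G$ be a graph with $\nu$ vertices and clique number $\omega$. Put $d=k-3+\nu+\binom\nu2$. Label the coordinates of $u\in\mathbb R^d$ as $z_1,\dots,z_{k-3}$, one coordinate $x_i$ for each vertex, and one coordinate $w_{ij}$ for each pair of vertices. Define
$$W(u)=z_1\cdots z_{k-3}\sum_{ij\text{ an edge}}x_ix_jw_{ij}.$$
Each monomial is a product of $k$ distinct coordinates.

Motzkin and Straus (1965) proved that the maximum of $\sum_{ij\text{ an edge}}\pi_i\pi_j$ over probability vectors $\pi$ is $(1-1/\omega)/2$. Maximizing $W$ first over the directions of $w$ and $x$, and then over $z$ and the lengths of $w$ and $x$, gives
$$\max_{|u|=1}W(u)=k^{-k/2}\sqrt{2(1-1/\omega)}. \tag{16}$$

**Lemma 5.1** *For large $\nu$ one can construct in polynomial time vectors $v_1,\dots,v_n\in\mathbb R^d$, with rational inner products and $|v_j|=O(\sqrt d)$, such that for every unit vector $u$,*
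$$\frac1n\sum_j(u^\top v_j)^2=1,$$
$$\Phi(u):=\frac{\kappa_k}{k!\,n}\sum_j(u^\top v_j)^k=\Phi_0+\frac{\chi}{d}W(u)+O(d^{-4}).$$
*Here $\Phi_0$ is a constant, $n$ and $\chi$ depend on $G$ only through $\nu$, $n\ge d^{8k}$, and $\chi$ lies between two positive constants.*

*Proof.* Choose a prime $q\in[d^4,2d^4]$. The $k$-point Gauss–Hermite distribution is symmetric and matches the standard normal moments through order $k$. Round its nodes and probabilities symmetrically to multiples of $1/q$, putting any leftover mass at 0, and rescale to variance 1.

The result is the distribution of $\mu(U)$, where $U$ is uniform on the field $\mathbb F_q$ and $\mu$ is a real function bounded by a constant. Products of two values of $\mu$ are rational. The cumulants of $\mu(U)$ of orders $3,\dots,k$ are $O(1/q)$.

For each polynomial $f$ over $\mathbb F_q$ of degree less than $2k$, let
$$v(f)=\big(\mu(f(1)),\dots,\mu(f(d))\big).$$
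When $f$ is uniformly random, any $2k$ coordinates of $v=v(f)$ are independent. List $v(f)$ with multiplicity
$$d+\operatorname{sgn}(\kappa_k)\,W(\operatorname{sgn}v(f)),$$
where the sign of a vector is taken coordinatewise. This is an integer in $[0,2d]$ with mean $d$, so $n=dq^{2k}$.

Expand $(u^\top v)^i$ for $i\le k$. By symmetry, its product with a monomial of $W(\operatorname{sgn}v)$ contributes to the mean only through terms containing all $k$ coordinates of that monomial. Hence
$$E\big(W(\operatorname{sgn}v)(u^\top v)^2\big)=0,\qquad E\big(W(\operatorname{sgn}v)(u^\top v)^k\big)=k!\,(E|\mu(U)|)^k\,W(u).$$
Also $E(u^\top v)^2=1$. The cumulants of $u^\top v$ of orders $3,\dots,k$ are $O(1/q)$, so $E(u^\top v)^k$ is within $O(1/q)$ of the $k$th normal moment. The lemma follows with $\chi=|\kappa_k|(E|\mu(U)|)^k$. ■

### 5.2 Recovering the Clique Number from a Tail Probability

Let $L$ be a sufficiently high fixed integer power of $d$. Repeat each vector $L^k$ times to obtain $v_1,\dots,v_m$, where $m=nL^k$. Define
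$$S=m^{-1/2}\sum_jX_jv_j,\qquad Q(X)=|S|^2,\qquad y=m/L^2=nL^{k-2}.$$
The matrix $A_{ij}=v_i^\top v_j/m$ is rational and positive semidefinite, and $a=0$.

**Lemma 5.2** *As $d\to\infty$, $\ \ln p=-y/2+n\max_{|u|=1}\Phi(u)+O(d\ln d)$.*

*Proof.* (of Lemma 5.2) Apply Lemma 3.1 with $T=y^{1/\beta}$, $\varphi(x)=|x|^\beta$ and $t_*=T^{\beta-1}/2$. Then $P(|X_1|>T)=O(e^{-y})$, and
$$Lt_*=\tfrac12\,n^{-(1-\beta)/\beta}\,L^{1-(k-2)(1-\beta)/\beta}.$$
The exponent of $L$ is positive precisely because $\beta>\alpha^*$. We can therefore choose the power defining $L$ so that $\sqrt d/L=o(t_*)$ and $nd^k/L=o(1)$.

For a unit vector $u$, let $u_j'=u^\top v_j=O(\sqrt d)$ and $\Psi_u(\lambda)=\sum_j\psi(\lambda u_j')$. Uniformly in $u$ and $0\le\lambda\le2/L$, Taylor's formula gives
$$\Psi_u(\lambda)=\tfrac12m\lambda^2+m\lambda^k\Phi(u)+o(1),\qquad \Psi_u'(\lambda)=m\lambda+O(nLd^{k/2}). \tag{17}$$
Note that $\Phi(u)=O(1)$ by Lemma 5.1.

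For the upper bound, take a $y^{-1/2}$-net of the unit sphere with at most $(3\sqrt y)^d$ points. If $|S|^2>y$, some $u$ in the net has
$$L^{-1}\sum_ju_j'X_j=\sqrt y\,u^\top S>y-\tfrac12 .$$
Markov's inequality and (17) at $\lambda=1/L$ give
$$p\le(3\sqrt y)^d\exp\big(-y/2+n\max\Phi+O(1)\big)+O(me^{-y}).$$
The last term is negligible, since $n+\ln m=o(y)$.

For the lower bound, let $u$ maximize $\Phi$. By (17), the equation $\Psi_u'(\lambda)=m/L$ has a solution $\lambda=L^{-1}(1+O(d^{k/2}/L))$. At this solution,
$$\Psi_u(\lambda)-\lambda m/L\ge-y/2+n\Phi(u)-o(1).$$
Give $X_j$ the truncated twist by $\lambda u_j'$. Then $\sum_ju_j'X_j$ has mean $m/L$ and variance $m(1+o(1))$. By Lemma 3.1, the third absolute central moments of its terms add up to $O(m\sqrt d)$.

By the Berry–Esseen theorem, the sum falls in $(m/L,\ m/L+L]$ with probability at least $(c'L-O(\sqrt d))/\sqrt m\ge m^{-1/2}$, where $c'>0$ is a constant. On this event $|S|^2>y$, and the likelihood ratio is at least $\exp(\Psi_u(\lambda)-\lambda m/L-2)$. Hence
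$$\ln p\ge-y/2+n\Phi(u)-O(\ln m).\qquad■$$

*Proof.* (of Theorem 2.2) Lemma 5.2 shows that $p\ge e^{-m}$ for large $\nu$. Choose $c>0$ so that $m^c\le\sqrt n$, and suppose that $\hat p$ is within a factor $\exp(m^c)$ of $p$. By (16) and Lemmas 5.1 and 5.2,
$$\frac{\ln\hat p+y/2}{n}=\Phi_0+\frac{\chi\,k^{-k/2}}d\sqrt{2(1-1/\omega)}+O(d^{-4}).$$
For different $\omega\in\{1,\dots,\nu\}$, the main terms differ by at least a constant times $d^{-3}$.

Compute the left side for $G$, and for each of the $\nu$ graphs on the same vertices that consist of one clique, of size $1,\dots,\nu$, and isolated vertices. For large $\nu$, the closest match identifies $\omega$. Computing the clique number is NP-hard, and the theorem follows. ■

## 6 APPLICATIONS TO VALUE-AT-RISK

### 6.1 Short-Gamma Portfolios

Suppose that the changes in the market variables are $\Delta S=CX$ for a loading matrix $C$. Up to a constant, the delta-gamma approximation of the loss is $-\delta^\top\Delta S-\frac12\Delta S^\top\Gamma\Delta S$. It has the form of Section 2 whenever $\Gamma$ is negative semidefinite, as it is for a portfolio of written calls and puts. Delta-hedged portfolios have $a=0$.

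By a *two-sided Weibull* distribution of shape $\alpha$ we mean a standardized version of a distribution whose right and left tails are $\pi_\pm\exp(-\lambda_\pm x^\alpha)$, $x\ge0$, where $\pi_\pm,\lambda_\pm>0$ and $\pi_++\pi_-=1$.

**Corollary 6.1** *Consider convex quadratic losses in i.i.d. factors.*

1. *For symmetric two-sided Weibull factors, there is a polynomial scheme if $\alpha\le2/3$, and approximation is NP-hard if $\alpha>2/3$.*
2. *For two-sided Weibull factors with $\kappa_3\ne0$, the same holds with $1/2$ in place of $2/3$.*
3. *Approximation is NP-hard for every non-normal distribution whose moment generating function is finite near 0.*

*The hardness statements hold for delta-hedged losses.*

*Proof.* For these Weibull distributions, $x\Lambda_\pm'(x)/\Lambda_\pm(x)\to\alpha$, and $\Lambda_\pm(x)/x^\alpha$ have positive limits. So they are regular when $\alpha<1$. In the symmetric case with $\alpha<1$ the kurtosis exceeds 6, so $k=4$. If $\kappa_3\ne0$, then $k=3$. In the third case, which includes $\alpha\ge1$, $\Lambda$ grows at least linearly, while $\alpha^*<1$. Apply Theorems 2.1 and 2.2. ■

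The multivariate Laplace model of Huang and Shahabuddin (2003) multiplies a normal vector by the square root of one exponential variable. Giving each factor its own exponential variable produces independent Laplace factors, and by Corollary 6.1 the delta-hedged problem then becomes NP-hard. This is a worst-case statement, and particular portfolios may still be easy. On the tractable side, we have not tried to minimize the degree of the polynomial.

### 6.2 The Role of Convexity

Theorem 2.1 does not extend to all quadratics. The following argument adapts the known hardness of $\ell_\alpha$ minimization (Ge, Jiang and Ye 2011).

**Proposition 6.2** *For symmetric two-sided Weibull factors of any shape $\alpha<1$, and concave quadratic $Q$, approximating $p$ within a factor $e^m$ is NP-hard.*

*Proof.* Rescale so that the $|X_j|^\alpha$ are exponential with rate 1. Take an instance of exact cover by 3-sets, with $3n$ elements, $m\ge n$ sets and incidence matrix $M$. Let $L$ be a fixed integer power of $m$ with $\min(L^\alpha,L^{1-\alpha})\ge m^2$. Consider the event $|MX-L\mathbf 1|^2<16m^2$.

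If an exact cover exists, the event occurs when $X_j\in[L,L+1]$ for the sets in the cover and $|X_j|\le1$ for the others. Hence $\ln p\ge-nL^\alpha-O(m\ln m)$.

Suppose that no exact cover exists. On the event, the sets containing any given element have $\sum|X_j|\ge L-4m$, and so $\sum|X_j|^\alpha\ge L^\alpha-O(1)$. Some element lies in none, or in at least two, of the sets with $|X_j|>2L/3$. For that element the last sum is at least $(1+c)L^\alpha-O(1)$, where $1+c=\min(4/3,(3/2)^{1-\alpha})$. Summing over the elements gives
$$\sum_{j=1}^m|X_j|^\alpha\ge(n+c/3)L^\alpha-O(m).$$
The Erlang tail then yields $\ln p\le-(n+c/3)L^\alpha+O(m\ln m)$. For large $m$ the two bounds differ by more than $2m$. ■
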